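\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Sig}{\boldsymbol\Sigma}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\PD}{\mathcal{PD}}
\newcommand{\ns}[1]{\|#1\|_{\Sigma}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_{\Sigma}}

\title{Cholesky Factorization and Inversion of Sparse Positive Definite Matrices to Arbitrary Accuracy in Quadratically Many Real Operations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

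\begin{abstract}
Gaussian elimination on a positive definite $d\times d$ matrix with $O(d)$ nonzero entries can take order $d^3$ operations under every ordering. We show that, in exact real arithmetic at unit cost, the Cholesky factor of such a matrix, the inverse of this factor, and the entire inverse matrix can be approximated to any accuracy in $O(d^2)$ operations. For inversion this is optimal on every connected pattern. With $m$ nonzero entries the count is $O(dm)$. It does not depend on the accuracy or on the bounds for the spectrum, which enter only through one input parameter. The algorithms use no comparisons, rounding, or randomness. They rest on the fact that Gram--Schmidt orthogonalization is a limit of a three-term recurrence.

In the same model, the dyadic factor of a dyadic matrix of block size $k$ and height $N$ is approximated in $O(mkN^2)$ operations, and in $O(mkN)$ if the matrix is block-tridiagonal. After preprocessing, planar positive definite systems are solved to any accuracy in $O(d)$ operations. These results concern arithmetic complexity, and we make no claim of stability in floating-point arithmetic.
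\end{abstract}

\section{Introduction}
\label{sec:intro}

Least squares, Gaussian models, and discretized elliptic equations all lead to a sparse positive definite $d\times d$ matrix $\Sig$ that has to be factored or inverted. Both tasks are forms of orthogonalization. The Gram--Schmidt process, applied to the standard basis in the inner product $\ip{\mb x}{\mb y}=\mb x^\top\Sig\mb y$, gives the upper triangular matrix $\mb P$ with positive diagonal such that
\begin{equation}
\label{eq:ON}
\mb P^\top\Sig\mb P=\mb I .
\end{equation}
The Cholesky factor and the inverse are then
\begin{equation}
\label{eq:chol}
\mb R=\mb P^{-1}=\mb P^\top\Sig,\qquad \Sig^{-1}=\mb P\mb P^\top .
\end{equation}
If $\Sig=\mb X^\top\mb X$, then $\mb X=(\mb X\mb P)\mb R$ is the QR decomposition.

The usual way to exploit sparsity is to reorder the matrix, as in nested dissection \cite{George,LRT}. Kos, Podg\'orski and Wu \cite{KPW} describe this as packing $\Sig$ into a dyadic form with block size $k$ and height $N$, where $d=k(2^N-1)$. They compute $\mb P$ in $O(dk^2N^2)$ arithmetic operations (flops), or $O(dk^2N)$ for block-tridiagonal matrices, and then $\Sig^{-1}$ in $O(d^2k)$ flops. Such bounds gain nothing from zeros inside the blocks, because elimination fills them in. Moreover, a good packing need not exist. Some patterns with $O(d)$ nonzero entries require $\Omega(d^3)$ flops of elimination under every ordering \cite{LRT}. It is natural to ask whether this cost belongs to the problem or only to the method.

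Fast matrix multiplication, with exponent $\omega$, lowers the cost of Cholesky factorization to $d^{\omega+o(1)}$, and to $dk^{\omega-1+o(1)}$ for treewidth $k$; see \cite{Solomonik}. For matrices with $O(d)$ nonzero entries, Eberly et al.\ \cite{EGGSV} computed the inverse by a randomized block Krylov method with exponent $2.28$. Casacuberta and Kyng \cite{CK}, working over finite fields, lowered this to $2.2131$ with the multiplication bounds then available. Their exponent exceeds $2$ unless $\omega=2$. The conjugate gradient method \cite{HS} solves one system in $O(d^2)$ flops, and its search directions generically give a solution of \eqref{eq:ON}. That solution is neither triangular nor sparse, and passing from it to $\Sig^{-1}$ by \eqref{eq:chol} is a dense matrix product.

We study these problems for algorithms of arbitrary accuracy, the notion behind border complexity \cite{BCRL,Bini,BCS}. Such an algorithm is one fixed sequence of exact operations with a parameter, and its output tends to the answer as the parameter grows. Our main result is that in this model $\mb P$, $\mb R$ and $\Sig^{-1}$ all cost $O(dm)$ flops, where $m$ is the number of nonzero entries (Theorems~\ref{th:factor} and~\ref{th:inverse}). This holds for every pattern and every ordering. For a connected pattern with $m=O(d)$, the complexity of inversion in this model is therefore $\Theta(d^2)$. A packing lowers the cost further. The dyadic factor takes $O(mkN^2)$ flops, and $O(mkN)$ in the block-tridiagonal case (Theorem~\ref{th:dyadic}). Thus $m$ replaces a factor $dk$ in each of the three bounds of \cite{KPW}. To our knowledge these bounds are new, even for approximate computation. Unlike the algorithms cited above, ours do not return the exact answer. They also need very long numbers, so they do not improve on results about bit complexity such as \cite{PV}.

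Several ingredients are classical. The recurrence is that of Lanczos \cite{Lanczos}. Elimination and conjugate gradients have long been studied together as conjugate direction methods \cite{HS,Hestenes}, and Stewart \cite{Stewart} related the eigenvectors of graded matrices to elimination. Lemma~\ref{lem:chain} solves a Sylvester equation by a column recurrence in the spirit of Kreisselmeier \cite{Kreisselmeier}. Section~\ref{sec:packed} uses marching \cite{BankRose}, which is also the idea behind the encoders of Richardson and Urbanke \cite{RU}. What we add is that each of these cheap procedures has a limit in which it solves a problem normally left to elimination.

Section~\ref{sec:model} defines the model and gives the lower bounds. Section~\ref{sec:graded} treats arbitrary patterns, and Section~\ref{sec:packed} treats packed ones. The technical proofs are in the Appendix.

\section{Triangular factors and their approximation}
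\label{sec:model}

Let $[d]=\{1,\dots,d\}$. A \emph{pattern} is a symmetric set of positions that contains the diagonal and outside which $\Sig$ vanishes. We view it as a graph on $[d]$. For $U\subseteq[d]$, let $m(U)$ be the number of its positions in the rows indexed by $U$, and put $m=m([d])\ge d$. The principal submatrix on $U$ is $\Sig[U]$, and $\mb x_U$ is the corresponding subvector.

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\ns{\mb x}^2=\ip{\mb x}{\mb x}$. Let $\PD(d,\Gamma)$ be the set of symmetric $d\times d$ matrices with eigenvalues in $[1/\Gamma,\Gamma]$. Principal submatrices inherit these bounds. For $\Sig\in\PD(d,\Gamma)$,
\begin{equation}
\label{eq:norms}
\|\mb x\|\le\Gamma^{1/2}\ns{\mb x},\qquad
\|\Sig\mb x\|\le\Gamma^{1/2}\ns{\mb x},\qquad
\ns{\mb x}\le\Gamma^{1/2}\|\mb x\|,\qquad
\ns{\Sig^{-1}\mb x}\le\Gamma^{1/2}\|\mb x\| .
\end{equation}

\begin{definition}
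\label{def:approx}
A \emph{flop} is an exact addition, subtraction, multiplication, division, or square root of real numbers. A \emph{program} is a fixed sequence of flops whose operands are inputs, rational constants, or earlier results. Its inputs are a number $\Gamma\ge1$ and the entries of a matrix $\Sig$ with a given pattern. It \emph{approximates} a matrix $f(\Sig)$ if, whenever $\Sig\in\PD(d,\Gamma)$, all its flops are defined and it returns every entry of $f(\Sig)$ with error at most $1/\Gamma$.
\end{definition}

A program may depend on the pattern and on given orderings, but not on $\Gamma$ or on the values of the entries. Any $\Gamma\ge\max\{\|\Sig\|,\|\Sig^{-1}\|,1/\varepsilon\}$ gives error at most $\varepsilon$. In particular, the output converges as $\Gamma\to\infty$ for every positive definite $\Sig$ with the pattern. The word ``approximate'' has this meaning in all statements below. Since a program can begin by multiplying $\Gamma$ by $4d$, we assume from now on that
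\[
\Gamma\ge4d\quad\text{and}\quad\Sig\in\PD(d,\Gamma).
\]

\begin{remark}
It matters that comparisons and rounding are excluded. With them, one can store many entries in the digits of one number, and even dense products become cheap \cite{Pan}. Without them, standard reductions \cite{Bini,BCS} show that a rational program approximating dense inverses in $O(d^c)$ flops would give $\omega\le c$. Our inversion program is rational, since square roots are used only to normalize the columns of $\mb P$.
\end{remark}

Let $\mb p_v$ be column $v$ of $\mb P$, so that $\Sig\mb p_v$ is column $v$ of $\mb R^\top$. Let $C_v$ be the connected component of $v$ in the graph induced on $[v]$. These sets are the subtrees of the elimination tree \cite{Liu}. The next facts are standard.

\begin{lemma}
\label{lem:columns}
The following hold for each $v\in[d]$.
\begin{itemize}
\item[i)] The vector $\mb p_v$ vanishes outside $C_v$. On $C_v$ it is a positive multiple of $\Sig[C_v]^{-1}\mb e_v$, where $\mb e_v$ is the standard basis vector.
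\item[ii)] Let $\mathcal A_v=\{\mb x: x_v=1,\ x_u=0\text{ for }u>v\}$ and $\mb x^*=\mb p_v/P_{vv}$. Then $(\Sig\mb x^*)_u=0$ for $u<v$, and
\begin{equation}
\label{eq:pyth}
\ns{\mb x}^2=\ns{\mb x^*}^2+\ns{\mb x-\mb x^*}^2,\qquad\mb x\in\mathcal A_v .
\end{equation}
Hence $\mb p_v$ is the normalized minimizer of $\ns{\cdot}$ over $\mathcal A_v$.
\end{itemize}
\end{lemma}

\begin{proof}
The matrix $\Sig\mb P=\mb R^\top$ is lower triangular with positive diagonal. So $\Sig\mb p_v$ agrees on $[v]$ with a positive multiple of $\mb e_v$. This gives i), because the submatrix on $[v]$ is block diagonal along its components. It also shows that $\mb x^*$ is $\Sig$-orthogonal to every vector supported on $[v-1]$, which gives ii).
\end{proof}

Approximation does not remove the need to produce each entry of the answer (proof in the Appendix).

\begin{proposition}
\label{prop:lower}
A program that approximates $\mb P$ has at least $\sum_v|C_v|$ flops. If the pattern is connected, a program that approximates $\Sig^{-1}$ has at least $d(d+1)/2$ flops.
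\end{proposition}

\section{Graded algorithm and its complexity}
\label{sec:graded}

In this section $\Sig$ is accessed only through its products with vectors.

\subsection{Factorization}

The Gram--Schmidt process orthogonalizes each vector against all its predecessors. The Lanczos process needs only the last two, but it works with Krylov spaces in place of coordinate subspaces. We choose an operator for which the two families of spaces nearly coincide.

Let $\mb D=\operatorname{diag}(t,t^2,\dots,t^d)$ for a small $t>0$. The operator $\mb T=\mb D\Sig$ is self-adjoint in the $\Sig$-inner product. Its $j$th eigenvalue has order $t^j$, and its $j$th eigenvector is almost supported on $[j]$. Because the eigenvalues are so far apart, the $j$th Krylov space is close to the span of the first $j$ eigenvectors, provided the starting vector has a large enough component along each of them. Algorithm~\ref{alg:graded} uses a starting vector for which this holds on all of $\PD(d,\Gamma)$.

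\begin{algorithm}[ht]
\caption{Graded orthogonalization}
\label{alg:graded}
\begin{algorithmic}
\STATE {\sc Input:} $\Gamma\ge4d$ and a procedure that multiplies $\Sig\in\PD(d,\Gamma)$ by a vector
\STATE $t=\Gamma^{-2d-8}$;\quad $\mb D=\operatorname{diag}(t,t^2,\dots,t^d)$;\quad $\mb h=(\Gamma^2,\Gamma^4,\dots,\Gamma^{2d})^\top$;
\STATE $\mb u_0=\mb 0$;\quad $a_0=1$;\quad $\mb u_1=\mb D\mb h$;
\FOR{$j=1$ to $d$}
\STATE $\mb s_j=\Sig\mb u_j$;\quad $a_j=\mb u_j^\top\mb s_j$;\quad $\alpha_j=\mb s_j^\top\mb D\mb s_j/a_j$;\quad $\beta_j=a_j/a_{j-1}$;
\STATE $\mb u_{j+1}=\alpha_j\mb u_j-\mb D\mb s_j-\beta_j\mb u_{j-1}$;
\ENDFOR
\STATE {\sc Return:} $\mb q_j=\mb u_j/\sqrt{a_j}$ and $\Sig\mb q_j=\mb s_j/\sqrt{a_j}$ for $j\in[d]$
\end{algorithmic}
\end{algorithm}

The coefficients of the recurrence define polynomials
\begin{equation}
\label{eq:chi}
\chi_{-1}=0,\qquad\chi_0=1,\qquad
\chi_j(\lambda)=(\alpha_j-\lambda)\chi_{j-1}(\lambda)-\beta_j\chi_{j-2}(\lambda),
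\end{equation}
for which $\mb u_{j+1}=\chi_j(\mb T)\mb u_1$. The following estimate, proved in the Appendix, is the basis of the paper.

\begin{proposition}
\label{prop:graded}
In Algorithm~\ref{alg:graded}, $a_j>0$ and $\ns{\mb q_j-\mb p_j}\le\Gamma^{-2}$ for all $j\in[d]$. Moreover, $\chi_d(\mb T)=\mb 0$ and $\chi_d(0)\ne0$.
\end{proposition}

\begin{theorem}
\label{th:factor}
The factors $\mb P$ and $\mb R$ of a positive definite $\Sig$ can be approximated, in the sense of Definition~\ref{def:approx}, with $d$ products of $\Sig$ with vectors and $O(d^2)$ further flops. For any pattern and any ordering, the total is $O(dm)$ flops.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:graded} and \eqref{eq:norms}, both $\|\mb q_j-\mb p_j\|$ and $\|\Sig\mb q_j-\Sig\mb p_j\|$ are at most $\Gamma^{-3/2}$. The initialization takes $O(d)$ flops. Each step, with its normalization, takes one product and $O(d)$ further flops. A product costs $O(m)$ flops, and $d\le m$.
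\end{proof}

\subsection{Inversion}

Forming $\mb P\mb P^\top$ would cost more than computing $\mb P$. Instead, we couple each of the systems to be solved weakly to the next one. The first solution then determines all the others.

\begin{lemma}
\label{lem:chain}
Let $\mb T$ be a $d\times d$ matrix over a field, and let a polynomial $\chi$ of degree at most $d$ with $\chi(\mb T)=\mb 0$ and $\chi(0)\ne0$ be given. For $\tau\ne0$, the system
\begin{equation}
\label{eq:chain}
\mb T\mb x_j+\tau\mb x_{j+1}=\mb c_j,\quad j\in[r],\qquad\mb x_{r+1}=\mb 0,
\end{equation}
can be solved exactly with at most $d+2r$ products with $\mb T$ and $O(d(d+r))$ further field operations.
\end{lemma}

\begin{proof}
The matrix $\mb T$ is invertible because $\chi(0)\ne0$. Back substitution shows that the solution is unique and that
\[
\mb x_1=\mb T^{-r}\mb c,\qquad\mb c=\sum_{j=1}^r(-\tau)^{j-1}\mb T^{r-j}\mb c_j .
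\]
Horner's rule gives $\mb c$ with $r-1$ products. Starting from $\rho=1$, repeat $r$ times the replacement
\[
\rho(\lambda)\ \longleftarrow\ \frac1\lambda\Bigl(\rho(\lambda)-\frac{\rho(0)}{\chi(0)}\chi(\lambda)\Bigr).
\]
Each replacement costs $O(d)$ operations, gives a polynomial of degree less than $d$, and multiplies $\rho(\mb T)$ by $\mb T^{-1}$. So $\mb x_1=\rho(\mb T)\mb c$ takes at most $d-1$ products. Finally, $\mb x_{j+1}=(\mb c_j-\mb T\mb x_j)/\tau$ gives the remaining vectors with $r-1$ products. Every product is accompanied by $O(d)$ other operations.
\end{proof}

\begin{theorem}
\label{th:inverse}
Let $\Sig$ be positive definite, and let $\mb b_1,\dots,\mb b_r$ be additional input vectors of norm at most $\Gamma$. The vectors $\Sig^{-1}\mb b_j$ can be approximated with at most $2(d+r)$ products of $\Sig$ with vectors and $O(d(d+r))$ further flops, none of them a square root.

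In particular, $\Sig^{-1}$ can be approximated in $O(dm)$ flops. For connected patterns with $m=O(d)$, the shortest program that approximates $\Sig^{-1}$ has $\Theta(d^2)$ flops.
\end{theorem}

\begin{proof}
Run Algorithm~\ref{alg:graded} without the final normalization, and compute $\chi_d$ from \eqref{eq:chi} in $O(d^2)$ flops. By Proposition~\ref{prop:graded}, we may apply Lemma~\ref{lem:chain} with $\mb T=\mb D\Sig$, $\chi=\chi_d$, $\mb c_j=\mb D\mb b_j$, and $\tau=t^d\Gamma^{-5}$. Equation~\eqref{eq:chain} becomes
\[
\mb x_j=\Sig^{-1}\mb b_j-\tau\Sig^{-1}\mb D^{-1}\mb x_{j+1},
\qquad\text{where}\quad\|\tau\Sig^{-1}\mb D^{-1}\|\le\Gamma^{-4}.
\]
Downward induction on $j$ gives $\|\mb x_j\|\le2\Gamma^2$, and hence
\begin{equation}
\label{eq:inverr}
\|\mb x_j-\Sig^{-1}\mb b_j\|\le2\Gamma^{-2}\le1/\Gamma .
\end{equation}
For the inverse, take $r=d$ and $\mb b_j=\mb e_j$. The lower bound is Proposition~\ref{prop:lower}.
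\end{proof}

\begin{corollary}
Let $\mb X$ be a real matrix with $d$ linearly independent columns and $m$ nonzero entries. Given $\Gamma$ with $\mb X^\top\mb X\in\PD(d,\Gamma)$, the thin QR factors of $\mb X$ and the matrix $(\mb X^\top\mb X)^{-1}\mb X^\top$ can be computed with entrywise error at most $1/\Gamma$ in $O(dm)$ flops. This includes the inverse of any nonsingular $\mb X$, symmetric or not.
\end{corollary}

\begin{proof}
A product with $\Sig=\mb X^\top\mb X$ costs $O(m)$ flops, even when $\Sig$ is dense. The orthonormal factor is $\mb X\mb P$, and $\|\mb X\mb q_j-\mb X\mb p_j\|=\ns{\mb q_j-\mb p_j}$. Multiplying $\mb X$ by the computed columns of $\Sig^{-1}$ gives the rows of $\Sig^{-1}\mb X^\top$, with error at most $2\Gamma^{-3/2}$ by \eqref{eq:inverr}.
\end{proof}

\begin{example}
Take the covariance matrix of a stationary field on a rectangular grid of fixed dimension, and add a positive diagonal matrix of noise variances. The sum is dense, but the fast Fourier transform multiplies it by a vector in $O(d\log d)$ flops. Its Cholesky factor, in any ordering, and its inverse can thus be approximated in $O(d^2\log d)$ flops.
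\end{example}

\begin{remark}
\label{rem:exact}
Over any field, Lemma~\ref{lem:chain} with an indeterminate $\tau$ gives polynomials $\mb x_j(\tau)$ whose constant terms are exactly $\mb T^{-1}\mb c_j$. Their degrees are up to $r-1$, so extracting the constant terms by interpolation would cancel the saving. Over the reals, the same obstacle appears as a need for long numbers. The entries of $\mb D$ alone range over $\Theta(d^2\log\Gamma)$ binary orders of magnitude.
\end{remark}

\section{Packed and dyadic matrices}
\label{sec:packed}

After nested dissection, $\mb P$ has far fewer than $d^2$ entries, and Theorem~\ref{th:factor} is wasteful. We now run Algorithm~\ref{alg:graded} in a small subspace that almost contains the required columns.

\subsection{Packing and marching}

\begin{definition}
A \emph{packing} of $U\subseteq[d]$ is an enumeration of $U$. It has \emph{width} at most $w$ if, for every initial segment, at most $w$ of the remaining indices of $U$ have a neighbor in that segment.
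\end{definition}

The packing is auxiliary and need not be the ordering that defines $\mb P$. Its width is at most the half-bandwidth of the matrix reordered by it, and does not grow on restriction to a subset. The smallest possible width is the pathwidth \cite{Kinnersley}. We take the packing as given.

In a marching method, each equation is used to find one new unknown. A general sparse matrix does not allow this, but a slightly perturbed one does once $w+1$ unknowns are left free. The next lemma, proved in the Appendix, records what we need.

\begin{lemma}
\label{lem:march}
Let $[d]$ be the disjoint union of $U$ and $K$, either of which may be empty. Let a packing of $U$ of width at most $w$ be given, and put $g=\min\{|U|,w+1\}$. There are linear maps $\mb Y:\mathbb R^g\times\mathbb R^K\to\mathbb R^d$ and $\mb F:\mathbb R^U\to\mathbb R^d$ with the following properties.
\begin{itemize}
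\item[i)] Given $\Sig$ and $\Gamma$, a product with $\mb Y$, $\mb Y^\top$, or $\mb F$ costs $O(m)$ flops.
\item[ii)] The $K$-part of $\mb Y(\mb y,\mb z)$ is $\mb z$. The norms of $\mb Y$ and $\mb F$ are at most $\Gamma^{7d}$, and
\[
\mb B=\mb Y^\top\Sig\mb Y\in\PD(g+|K|,\Gamma^{14d+1}).
\]
\item[iii)] For every $\mb x\in\mathbb R^d$ there is $\mb y\in\mathbb R^g$ such that
\[
\ns{\mb Y(\mb y,\mb x_K)+\mb F(\Sig\mb x)_U-\mb x}\le2\Gamma^{-3}\ns{\mb x}.
\]
\end{itemize}
\end{lemma}

\subsection{Factorization}

\begin{proposition}
\label{prop:last}
Let $K$ consist of the last $k\ge1$ indices, and let a packing of $U=[d]\setminus K$ of width at most $w$ be given. Then $O((w+k)m)$ flops suffice to compute vectors $\tilde{\mb p}_v$, $v\in K$, with $\ns{\tilde{\mb p}_v-\mb p_v}\le2\Gamma^{-2}$.
\end{proposition}

\begin{proof}
Take $\mb Y$ and $\mb B$ from Lemma~\ref{lem:march}, with the $g$ coordinates of $\mb y$ ordered before those in $K$. Run Algorithm~\ref{alg:graded} on $\mb B$ with parameter $\Gamma^{14d+1}$, and put $\tilde{\mb p}_v=\mb Y\mb q_v$ for the outputs indexed by $v\in K$. A product with $\mb B$ costs $O(m)$ flops and $g+k\le m$, so the total is $O((g+k)m)=O((w+k)m)$.

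Fix $v\in K$. Let $\hat{\mb p}_v$ be the corresponding column of the exact inverse factor of $\mb B$. Since $\ns{\mb Y\boldsymbol\xi}^2=\boldsymbol\xi^\top\mb B\boldsymbol\xi$, Proposition~\ref{prop:graded} gives
\begin{equation}
\label{eq:inner}
\ns{\tilde{\mb p}_v-\mb Y\hat{\mb p}_v}\le\Gamma^{-2}.
\end{equation}
By Lemma~\ref{lem:columns}\,ii) applied to $\mb B$, we have $\mb Y\hat{\mb p}_v=\hat{\mb x}/\ns{\hat{\mb x}}$, where $\hat{\mb x}$ minimizes $\ns{\cdot}$ over
\[
\hat{\mathcal A}_v=\{\mb Y(\mb y,\mb z): z_v=1,\ z_u=0\text{ for }u>v\}\subseteq\mathcal A_v .
\]
The minimizer $\mb x^*$ over $\mathcal A_v$ satisfies $(\Sig\mb x^*)_U=\mb 0$. By Lemma~\ref{lem:march}\,iii), some point of $\hat{\mathcal A}_v$ is therefore within $2\Gamma^{-3}\ns{\mb x^*}$ of $\mb x^*$. By \eqref{eq:pyth}, $\hat{\mb x}$ is the point of $\hat{\mathcal A}_v$ nearest to $\mb x^*$. Normalizing both vectors gives
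\[
\ns{\mb Y\hat{\mb p}_v-\mb p_v}\le\frac{2\ns{\hat{\mb x}-\mb x^*}}{\ns{\mb x^*}}\le4\Gamma^{-3}\le\Gamma^{-2}.
\]
Together with \eqref{eq:inner}, this proves the claim.
\end{proof}

We will apply the proposition to principal submatrices $\Sig[V]$ and extend the resulting vectors by zeros. Each product $\Sig\tilde{\mb p}_v$ then costs $O(m(V))$ flops. By \eqref{eq:norms}, the errors of $\tilde{\mb p}_v$ and $\Sig\tilde{\mb p}_v$ are at most $2\Gamma^{-3/2}\le1/\Gamma$. So the rows of $\mb R$ are approximated along with the columns of $\mb P$, within the same bound.

We recall the dyadic structure of \cite{KPW}. For $d=k(2^N-1)$, split the indices into consecutive blocks of size $k$. Arrange the blocks in a complete binary tree by making the middle block the root and treating the two halves recursively. The leaves are at level $1$ and the root is at level $N$. A pattern is \emph{dyadic} if distinct blocks interact only when one is an ancestor of the other. Block-tridiagonal patterns are dyadic. The \emph{dyadic factor} is the matrix $\mb P$ for the ordering that runs through the levels from $1$ to $N$. It is the output of the dyadic algorithm of \cite{KPW} when Gram--Schmidt is used inside the blocks.

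\begin{theorem}
\label{th:dyadic}
Let $\Sig$ be positive definite, with a dyadic pattern of block size $k$, height $N$, and $m$ positions. Its dyadic factor $\mb P$ and $\mb R=\mb P^{-1}$ can be approximated in $O(mkN^2)$ flops. If the pattern is block-tridiagonal, $O(mkN)$ flops suffice.
\end{theorem}

\begin{proof}
Let $K$ be a block at level $l$, let $U$ be the union of its proper descendants, and put $V=U\cup K$. All neighbors of $V$ outside $V$ lie at higher levels. By Lemma~\ref{lem:columns}\,i), the columns of $\mb P$ indexed by $K$ are the last $k$ columns of the inverse factor of $\Sig[V]$, extended by zeros.

Enumerate $U$ block by block in postorder. If an initial segment ends in some block, every later index adjacent to the segment lies in that block or in one of its ancestors. The width is thus at most $lk$, and Proposition~\ref{prop:last} gives the $k$ columns in $O(lk\,m(V))$ flops. The sets $V$ at one level are disjoint, so the total is $\sum_{l=1}^NO(lkm)=O(mkN^2)$.

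For a block-tridiagonal pattern, the original enumeration has width at most $2k$. Each level then costs $O(km)$ flops.
\end{proof}

\begin{example}
Consider the five-point pattern on a $k\times(2^N-1)$ grid, with the grid columns as blocks. Here $m\le5d$. In the notation of the last proof, $C_v$ consists of $U$ and the indices of $K$ up to $v$, so $\sum_v|C_v|=\Theta(dkN)$. By Theorem~\ref{th:dyadic} and Proposition~\ref{prop:lower}, approximating the dyadic factor takes $\Theta(dkN)$ flops, which is a constant number per entry.
\end{example}

The argument extends to any ordering. Let $\Phi=\sum_vm(C_v)$, which is the number of multiplications in the sparse product $\Sig\mb P$. If the rows of $\Sig$ have boundedly many nonzero entries, $\Phi$ is within a constant factor of the lower bound in Proposition~\ref{prop:lower}.

\begin{theorem}
\label{th:general}
Let $\Sig$ be positive definite and arbitrarily ordered, and let a packing of $[d]$ of width at most $w$ be given. Then $\mb P$ and $\mb R$ can be approximated in $O(\Phi+wm\log(2d))$ flops.
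\end{theorem}

\begin{proof}
Any two of the sets $C_v$ are nested or disjoint, and $u\in C_v$ implies $C_u\subseteq C_v$. Call $\lfloor\log_2m(C_v)\rfloor$ the class of $v$. There are $O(\log(2d))$ classes. For a fixed class, the inclusion-maximal sets $C_v$ with $v$ in the class are disjoint and cover the class. Let $V$ be one of them, let $K$ consist of its indices in the class, and put $U=V\setminus K$.

Reorder $V$ by placing $U$ first and keeping the order within $K$. This does not change $C_u$ for any $u\in K$. Indeed, all other indices of $C_u$ still precede $u$. A neighbor $u'\in V\setminus C_u$ of $C_u$ satisfies $u'>u$ and $C_u\subseteq C_{u'}\subseteq V$, so it lies in $K$ and still follows $u$.

By Lemma~\ref{lem:columns}\,i) and Proposition~\ref{prop:last}, the columns indexed by $K$ cost $O((w+|K|)m(V))$ flops. We have $|K|\,m(V)\le2\sum_{u\in K}m(C_u)$, and the terms $w\,m(V)$ add up to at most $wm$ in each class. Summing over the classes gives the bound.
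\end{proof}

\subsection{Solving linear systems}

Marching also represents $\Sig^{-1}$ by the entries of $\Sig$ and one small dense matrix, which Theorem~\ref{th:inverse} computes cheaply.

\begin{theorem}
\label{th:solve}
Let $\Sig\in\PD(d,\Gamma)$, and let a packing of $[d]$ of width at most $w$ be given. In $O((w+1)m)$ flops one can set up a linear map $\mb Z$ with $\|\mb Z-\Sig^{-1}\|\le1/\Gamma$ whose product with a vector costs $O(m+w^2)$ flops.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:march} with $U=[d]$ and $K=\emptyset$. Use Theorem~\ref{th:inverse} with parameter $\Gamma^{21d+5}$ to compute an approximation $\mb H$ of the $g\times g$ matrix $\mb B^{-1}$. This takes $O(gm)$ flops and gives $\|\mb H-\mb B^{-1}\|\le\Gamma^{-21d-4}$. The map
\[
\mb Z=\mb F+\mb Y\mb H\mb Y^\top(\mb I-\Sig\mb F)
\]
is applied in $O(m+g^2)$ flops. Let $\mb Z_0$ be the same expression with $\mb B^{-1}$ in place of $\mb H$. Then
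\[
\|\mb Z-\mb Z_0\|\le\Gamma^{14d}\,\Gamma^{-21d-4}\,\Gamma^{7d+2}=\Gamma^{-2}.
\]
The matrix $\mb Y\mb B^{-1}\mb Y^\top\Sig$ is the $\Sig$-orthogonal projector onto the range of $\mb Y$. So $\mb Z_0\mb b$ is the point of $\mb F\mb b+\operatorname{range}\mb Y$ nearest to $\mb x=\Sig^{-1}\mb b$ in the $\Sig$-norm. Lemma~\ref{lem:march}\,iii) and \eqref{eq:norms} give $\|\mb Z_0\mb b-\mb x\|\le2\Gamma^{-2}\|\mb b\|$. The total error is at most $3\Gamma^{-2}\le1/\Gamma$.
\end{proof}

\begin{corollary}
If $\Sig\in\PD(d,\Gamma)$ has a planar pattern, then after $O(d^{3/2})$ flops each system $\Sig\mb x=\mb b$ can be solved with error at most $\|\mb b\|/\Gamma$ in $O(d)$ flops.
\end{corollary}

\begin{proof}
Here $m\le7d$. Every planar graph on $n$ vertices has a set of $O(\sqrt n)$ vertices whose removal leaves two nonadjacent parts of at most $2n/3$ vertices each \cite{LT}. Enumerate the two parts recursively and put the separator last. The width is at most the largest sum of separator sizes along a branch of the recursion, which is $O(\sqrt d)$.
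\end{proof}

For comparison, the Cholesky factor for a square grid has $\Omega(d\log d)$ entries under every ordering \cite{HMR}.

\section{Conclusions}

When cost is measured in exact real operations and an arbitrarily small error is allowed, the cost of elimination is not intrinsic to sparse factorization. Every positive definite matrix with $O(d)$ nonzero entries can be factored and inverted in $O(d^2)$ flops, the same order as the worst-case count for one conjugate gradient solve. For connected patterns this determines the complexity of inversion in the model up to a constant factor. Packing remains useful because it makes the factor smaller, and for sparse block-tridiagonal matrices the cost falls to the size of the dyadic structure.

We have not shown that the exact inverse can be computed in $d^{2+o(1)}$ flops, and Remark~\ref{rem:exact} explains why interpolation does not give this. It also remains open how much of the saving survives in limited precision, and whether the term $wm\log(2d)$ can be removed from Theorem~\ref{th:general}.

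\appendix
\section{Additional Technical Results}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
As $\Gamma\to\infty$, each returned number converges to the entry it approximates. It therefore suffices to show that the entries being counted are distinct functions of $\Sig$, and that none is a constant or an entry of $\Sig$.

Let $\mb G$ be the adjacency matrix of the graph, and take $\Sig=\mb I-\varepsilon\mb G$ for a small $\varepsilon>0$. The Neumann series shows that $\Sig[C]^{-1}$ is entrywise positive for every connected $C$. By Lemma~\ref{lem:columns}\,i), $P_{uv}$ is not identically zero when $u\in C_v$. For a connected pattern, the same holds for every $(\Sig^{-1})_{uv}$.

Replace $\Sig$ by $\mb S\Sig\mb S$, where $\mb S=\operatorname{diag}(s_1,\dots,s_d)$ is positive. This multiplies $\Sigma_{uv}$ by $s_us_v$, $(\Sig^{-1})_{uv}$ by $(s_us_v)^{-1}$, and $P_{uv}$ by $s_u^{-1}$. These scalings prove everything required, except that entries in one row of $\mb P$ are distinct. So let $v<v'$ and let $\Sigma_{v'v'}\to\infty$. The entry $P_{uv}$ does not change. The minimizer over $\mathcal A_{v'}$ does not change either, but its $\Sig$-norm tends to infinity, so $P_{uv'}\to0$. The two functions can thus be equal only if both vanish identically.
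\end{proof}

The proof of Proposition~\ref{prop:graded} uses the following lemma twice.

\begin{lemma}
\label{lem:flags}
Let $(\mb a_j)$ and $(\mb b_j)$ be orthonormal bases of a real inner product space of dimension $d$. Suppose that each $\mb a_j$ is within distance $\eta$ of $\operatorname{span}\{\mb b_1,\dots,\mb b_j\}$. Then each $\mb a_j$ is within distance $\sqrt{2d}\,\eta$ of $\mb b_j$ or of $-\mb b_j$.
\end{lemma}

\begin{proof}
The matrix with entries $O_{ij}=\langle\mb b_i,\mb a_j\rangle$ is orthogonal, and $\sum_{i>j}O_{ij}^2\le\eta^2$ for all $j$. Fix $j$ and split the rows and columns after position $j-1$. The two off-diagonal blocks have the same sum of squares, since each sum equals $j-1$ minus that of the leading block. For the lower block this sum is at most $(j-1)\eta^2$. Hence $\sum_{i<j}O_{ij}^2\le(j-1)\eta^2$, and so $1-O_{jj}^2\le d\eta^2$. The smaller of the two squared distances is $2(1-|O_{jj}|)\le2(1-O_{jj}^2)\le2d\eta^2$.
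\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:graded}]
Put $\eta=\Gamma^2t=\Gamma^{-2d-6}$, and note that $\sqrt{2d}\le\Gamma^{1/2}$ and $2\le\Gamma^{1/2}$.

\emph{Eigenvectors.} Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\mb T$, and let $\mb z_1,\dots,\mb z_d$ be corresponding $\Sig$-orthonormal eigenvectors. They solve $\Sig\mb z=\lambda\mb D^{-1}\mb z$. The Courant--Fischer theorem for the quotient $\mb x^\top\Sig\mb x/\mb x^\top\mb D^{-1}\mb x$ gives
\begin{equation}
\label{eq:eig}
\Gamma^{-1}t^j\le\lambda_j\le\Gamma t^j,\qquad\text{and hence}\qquad0<\lambda_{j+1}\le\eta\lambda_j .
\end{equation}
Coordinate $i$ of $\mb z_j$ equals $(t^i/\lambda_j)(\Sig\mb z_j)_i$, and $t^i/\lambda_j\le\Gamma t$ for $i>j$. By \eqref{eq:norms}, the part of $\mb z_j$ outside $[j]$ has Euclidean norm at most $\Gamma^{3/2}t$ and $\Sig$-norm at most $\eta$. The vectors supported on $[j]$ form the span of $\mb p_1,\dots,\mb p_j$. By Lemma~\ref{lem:flags}, we can choose the signs of the eigenvectors so that
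\begin{equation}
\label{eq:zp}
\ns{\mb z_j-\mb p_j}\le\Gamma^{1/2}\eta .
\end{equation}

\emph{The starting vector.} Write $\Sig^{-1}\mb h=\sum_j\gamma_j\mb z_j$, so that $\gamma_j=\mb z_j^\top\mb h$. Since $\|\mb h\|\le2\Gamma^{2d}$,
\begin{equation}
\label{eq:gamma}
\Bigl(\sum_j\gamma_j^2\Bigr)^{1/2}=\ns{\Sig^{-1}\mb h}\le\Gamma^{2d+1}.
\end{equation}
Both $\mb P$ and $\mb R$ have norm at most $\Gamma^{1/2}$, so $|P_{ij}|\le\Gamma^{1/2}$ and $P_{jj}=1/R_{jj}\ge\Gamma^{-1/2}$. As $\mb P$ is upper triangular,
\[
\mb p_j^\top\mb h\ge\Gamma^{2j}\Bigl(\Gamma^{-1/2}-\frac{\Gamma^{1/2}}{\Gamma^2-1}\Bigr)\ge\tfrac12\Gamma^{3/2}\ge4 .
\]
By \eqref{eq:zp} and \eqref{eq:gamma}, $|\gamma_j-\mb p_j^\top\mb h|=|\ip{\mb z_j-\mb p_j}{\Sig^{-1}\mb h}|\le1$. Hence $\gamma_j\ge1$ for all $j$.

\emph{The recurrence.} We have $\mb u_1=\mb T\Sig^{-1}\mb h=\sum_j\lambda_j\gamma_j\mb z_j$. All coefficients are nonzero and the eigenvalues are distinct, so
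\[
\mathcal K_j=\operatorname{span}\{\mb u_1,\mb T\mb u_1,\dots,\mb T^{j-1}\mb u_1\}
\]
has dimension $j$ for $0\le j\le d$. We claim that, for $1\le j\le d+1$,
\begin{equation}
\label{eq:lanczos}
\mb u_j\in(-\mb T)^{j-1}\mb u_1+\mathcal K_{j-1}
\quad\text{and}\quad
\mb u_j\text{ is $\Sig$-orthogonal to }\mathcal K_{j-1}.
\end{equation}
This is clear for $j=1$. Suppose that it holds up to some $j\le d$. Then $\mb u_1,\dots,\mb u_j$ is an orthogonal basis of $\mathcal K_j$, and $a_j>0$. Self-adjointness shows that $\ip{-\mb T\mb u_j}{\mb u_i}=\ip{\mb u_j}{-\mb T\mb u_i}$ equals $0$ for $i<j-1$ and $a_j$ for $i=j-1\ge1$. For $i=j$ it equals $-\alpha_ja_j$. So $\mb u_{j+1}$ is $-\mb T\mb u_j$ minus its projection onto $\mathcal K_j$, which proves the claim.

It follows that $\mb q_1,\dots,\mb q_j$ is a $\Sig$-orthonormal basis of $\mathcal K_j$, and that $\chi_d(\mb T)\mb u_1=\mb u_{d+1}=\mb 0$. The polynomial $\chi_d$ has degree $d$, so its roots are exactly the positive numbers $\lambda_1,\dots,\lambda_d$. This gives $\chi_d(\mb T)=\mb 0$ and $\chi_d(0)\ne0$.

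\emph{Krylov spaces.} Consider
\[
\mb y_j=\frac1{\lambda_j\gamma_j}\prod_{i<j}\frac{\lambda_i\mb I-\mb T}{\lambda_i-\lambda_j}\ \mb u_1\in\mathcal K_j .
\]
Its coefficient along $\mb z_r$ is $0$ for $r<j$ and $1$ for $r=j$. For $r>j$ it is positive and, by \eqref{eq:eig} and $\gamma_j\ge1$, it equals
\[
\frac{\lambda_r\gamma_r}{\lambda_j\gamma_j}\prod_{i<j}\frac{\lambda_i-\lambda_r}{\lambda_i-\lambda_j}
\le\eta\gamma_r\prod_{s\ge1}(1-\eta^s)^{-1}\le2\eta\gamma_r .
\]
By \eqref{eq:gamma}, $\ns{\mb y_j-\mb z_j}\le2\eta\Gamma^{2d+1}=2\Gamma^{-5}$. Lemma~\ref{lem:flags}, applied to $(\mb z_j)$ and $(\mb q_j)$, shows that $\mb q_j$ is within $\Gamma^{-4}$ of $\mb z_j$ or of $-\mb z_j$.

Modulo $\mathcal K_{j-1}$, the vector $\mb y_j$ is a positive multiple of $(-\mb T)^{j-1}\mb u_1$. So \eqref{eq:lanczos} gives $\ip{\mb q_j}{\mb y_j}>0$, and therefore $\ip{\mb q_j}{\mb z_j}>-2\Gamma^{-5}$. This rules out $-\mb z_j$. Combining with \eqref{eq:zp}, we obtain
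\[
\ns{\mb q_j-\mb p_j}\le\Gamma^{-4}+\Gamma^{1/2}\eta\le\Gamma^{-2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:march}]
Let $n=|U|$, and let $i_1,\dots,i_n$ be the packing. Let $V_a$ consist of $i_1,\dots,i_a$ and their neighbors in $U$. These sets increase to $U$, and $|V_a|\le a+w$. Choose a second enumeration $o_1,\dots,o_n$ of $U$ in which every $V_a$ is an initial segment. If $g<n$, then $g=w+1$, and row $i_a$ of $\Sig$ vanishes in all columns $o_b$ with $b\ge a+g$.

Put $\delta=\Gamma^{-5}$. For $\mb y\in\mathbb R^g$, $\mb z\in\mathbb R^K$, and $\mb f\in\mathbb R^U$, consider the following $d$ equations for $\mb x'\in\mathbb R^d$:
\begin{equation}
\label{eq:march}
\mb x'_K=\mb z,\qquad
x'_{o_b}=y_b\quad(b\in[g]),\qquad
(\Sig\mb x')_{i_a}+\delta x'_{o_{a+g}}=f_{i_a}\quad(a\in[n-g]).
\end{equation}
With the unknowns ordered as $K,o_1,\dots,o_n$, the matrix $\mb W$ of this system is lower triangular. It has $O(m)$ nonzero entries, and each diagonal entry is $1$ or $\delta$. Define $\mb Y$ and $\mb F$ by writing the solution as $\mb x'=\mb Y(\mb y,\mb z)+\mb F\mb f$. Their nonzero columns are distinct columns of $\mb W^{-1}$. Substitution in $\mb W$ or $\mb W^\top$ proves i).

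We have $\|\mb W\|\le\Gamma+2\le\Gamma^2$ and $\det\mb W\ge\Gamma^{-5d}$. Thus
\[
\|\mb W^{-1}\|\le\|\mb W\|^{d-1}/\det\mb W\le\Gamma^{7d}.
\]
The coordinates of $(\mb y,\mb z)$ occur among those of $\mb Y(\mb y,\mb z)$, so the singular values of $\mb Y$ lie in $[1,\Gamma^{7d}]$. This proves ii).

For iii), let $\mb E$ be the matrix on $U\times U$ with ones at the positions $(i_a,o_{a+g})$, $a\in[n-g]$, and zeros elsewhere. Then $\|\mb E\|\le1$, so $\mb A=\Sig[U]+\delta\mb E$ is invertible and $\|\mb A^{-1}\|\le2\Gamma$. Given $\mb x$, define
\[
\mb x'_K=\mb x_K,\qquad\mb x'_U=\mb x_U-\delta\mb A^{-1}\mb E\mb x_U .
\]
Then
\[
(\Sig\mb x')_U+\delta\mb E\mb x'_U=(\Sig\mb x)_U+\mb A(\mb x'_U-\mb x_U)+\delta\mb E\mb x_U=(\Sig\mb x)_U .
\]
So $\mb x'$ solves \eqref{eq:march} with $\mb z=\mb x_K$, $\mb f=(\Sig\mb x)_U$, and $y_b=x'_{o_b}$. Finally, $\|\mb x'-\mb x\|\le2\Gamma\delta\|\mb x\|$, and \eqref{eq:norms} gives $\ns{\mb x'-\mb x}\le2\Gamma^2\delta\ns{\mb x}=2\Gamma^{-3}\ns{\mb x}$.
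\end{proof}

\end{document}
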